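\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\tA}{\tilde A}
\newcommand{\ta}{\tilde a}
\newcommand{\tf}{\tilde f}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\BS}{\textsc{Block-SONATA}}

\begin{document}
\title{Distributed Big-Data Optimization under Arbitrary\\ Block Selection via Self-Clocked Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\BS{} is a gradient-tracking method for nonconvex composite problems in which each of $N$ agents optimizes and broadcasts one block of variables per iteration. Its convergence theorem is asymptotic and requires every agent to select every block within any $T$ iterations. The push-sum estimates behind it degrade exponentially in $NT$. We remove this requirement on networks with two-way links. With the same updates and messages, and a local step-size rule, the method converges whenever each agent selects each block infinitely often. Gradients need not be bounded, and the step-size does not depend on the selection rule. Accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ rounds, however long the rounds last. For lazy Metropolis weights and a tracker that evaluates gradients less often, the bound is $O(N^6\log N\,\varepsilon^{-2})$, uniformly over all rules and numbers of blocks. On directed rings, both the convergence statement and the polynomial bound fail.
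\end{abstract}

\section{Introduction}

When the decision vector of a multi-agent problem is very long, an agent cannot afford to optimize or transmit all of it at each step. Notarnicola, Sun, Scutari and Notarstefano \cite{source,journal} addressed this with \BS, where each agent works on one block of its own choice. Their main theorem gives consensus and stationarity of limit points, without a rate. It assumes diminishing step-sizes, bounded (sub)gradients, and an \emph{essentially cyclic} rule: every agent selects every block in any $T$ consecutive iterations. The last condition excludes even independent uniform sampling. The related work falls into two groups: (i) rates for gradient tracking, and (ii) methods for irregular communication.

Scutari and Sun \cite{sonata} obtained constant step-sizes and sublinear rates, without bounded gradients, for the full-vector method SONATA. Rates under the Kurdyka--\L ojasiewicz property on undirected graphs are given in \cite{kl}, and compressed messages on digraphs are treated in \cite{rcpp}. The last two works are synchronous. The first allows time-varying digraphs that are connected over windows of a fixed length $T$. It relies on push-sum estimates of the type in \cite{no}, whose constants are exponential in $NT$. The same estimates are used for \BS, because uncoordinated selection produces directed, time-varying graphs even on an undirected network.

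The asynchronous tracking method of \cite{asy} also needs a bound on the time between activations, and its guaranteed step-size is exponentially small in that bound; see the discussion in \cite{zp}. For averaging alone, slowly growing gaps are allowed in \cite{ops}. The methods of \cite{wu} tolerate unbounded gaps, but reach fixed points of decentralized gradient descent, which are approximate solutions in general. One can also replace the protocol by a synchronous one, simulated with tagged and buffered messages \cite{awerbuch}. Our question is what the updates of \BS{} achieve as they stand.

We prove the following.
\begin{itemize}
\item On every connected network with two-way links, the conclusions of \cite{source} hold as soon as each agent selects each block infinitely often. They come with an $O(\varepsilon^{-2})$ bound that is uniform over such rules (Theorem~\ref{thm:main}). Only the choice of step-sizes is changed, and some change is unavoidable. The theorem also covers all digraphs and rules allowed in \cite{source}.
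\item For reversible weights, the exponential mixing bound is replaced by one that is linear in a hitting time of the fixed network (Proposition~\ref{prop:mix}). This gives complexity bounds polynomial in $N$ (Corollary~\ref{cor:poly}). On bounded sets it also gives a rate with polynomial constants for the original step-sizes (Proposition~\ref{prop:orig}).
\item Neither improvement extends to all digraphs, even with doubly stochastic weights (Proposition~\ref{prop:neg}).
\end{itemize}
To our knowledge, no earlier result gives exact convergence of nonconvex gradient tracking under so weak a condition on the schedule.

The proof has two main ingredients. The push-sum weight that an agent has broadcast serves as a clock on which all agents nearly agree. Moreover, with two-way links the positive entries in a row of any product of the weight matrices are comparable, although all of them may be tiny. Several tools are borrowed. The clock identity appears in on-line page ranking \cite{opic}. The meeting-time potential is that of Coppersmith, Tetali and Winkler \cite{ctw}. Lemma~\ref{lem:row} and Theorem~\ref{thm:cons}(ii) are analogues of results of Lorenz \cite{lorenz} and Chazelle \cite{chazelle}, which need symmetric interactions at every step and so do not apply to broadcasts. The descent argument follows the pattern of \cite{journal,sonata}.

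Section~\ref{sec:setup} states the problem and recalls \BS. Section~\ref{sec:alg} analyzes block-wise consensus, gives the step-size rule and proves convergence. Section~\ref{sec:app} treats specific networks.

\section{Set-up and Preliminaries}\label{sec:setup}

\subsection{Optimization Set-up}

A network of $N\ge2$ agents must solve
\begin{equation}\tag{P}\label{P}
\min_{x\in\KK}\ U(x)\triangleq F(x)+\sum_{\ell=1}^Bg_\ell(x_\ell),\qquad F\triangleq\sum_{i=1}^Nf_i,\quad \KK\triangleq\KK_1\times\dots\times\KK_B,
\end{equation}
where $x_\ell\in\mathbb R^d$ and only agent $i$ knows $f_i$.

\begin{assumption}[On the problem]\label{as:prob}
The sets $\KK_\ell$ are nonempty, closed and convex. Each $f_i$ is $C^1$ near $\KK$, with an $L_i$-Lipschitz gradient on $\KK$. Each $g_\ell$ is convex and continuous on $\KK_\ell$, and $U$ is coercive on $\KK$.
\end{assumption}

Put $L=\sum_iL_i>0$ and $U^\star=\min_\KK U$. Unlike \cite{source}, we assume no bound on gradients or subgradients.

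\smallskip\noindent\emph{On the network:} An edge $(j,i)$ of the fixed digraph $\GG$ means that $i$ hears the broadcasts of $j$.

\begin{assumption}[On the weights]\label{as:net}
$\GG$ is strongly connected and has all self-loops. The matrix $\tA=[\ta_{ij}]$ is column stochastic, with $\ta_{ij}\ge\theta>0$ if $(j,i)$ is an edge and $\ta_{ij}=0$ otherwise.
\end{assumption}

Consider the Markov chain that jumps from $j$ to $i$ with probability $\ta_{ij}$. Let $\pi$ be its stationary law and $H_{ji}$ its expected hitting time of $i$ from $j$, with $H_{ii}=0$. Put $H=\max_{i,j}H_{ji}\ge1$ and $\theta_0=\min_j\ta_{jj}$. We call $\GG$ \emph{bidirectional} if the reverse of each edge is an edge. We call $\tA$ \emph{reversible} if $\ta_{ij}\pi_j=\ta_{ji}\pi_i$ for all $i,j$; then $\GG$ is bidirectional.

\smallskip\noindent\emph{On the block selection:} At iteration $t$, agent $i$ selects a block $\ell_i^t$ or stays idle.

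\begin{assumption}[Fair rule]\label{as:fair}
Each agent selects each block infinitely often.
\end{assumption}

All arguments are pathwise, so the selections may be random or depend on the iterates. We cut time into \emph{rounds}: consecutive shortest intervals in which every agent selects every block. Under an essentially cyclic rule, a round lasts at most $T$ iterations.

\subsection{\BS: A Short Review}

\begin{assumption}[On the surrogates]\label{as:sur}
Each $\tf_{i,\ell}(\cdot\,;x)$, $x\in\KK$, is differentiable and $\tau$-strongly convex on $\KK_\ell$. For some $\beta\ge\tau$,
\[
\|\nabla\tf_{i,\ell}(v;x)-\nabla_\ell f_i(x)\|\le\beta\|v-x_\ell\|\qquad(v\in\KK_\ell,\ x\in\KK).
\]
\end{assumption}

The proximal linearization has $\beta=\tau$. In \cite{source} it is assumed that $\nabla\tf_{i,\ell}(x_\ell;x)=\nabla_\ell f_i(x)$ and that $\nabla\tf_{i,\ell}(v;\cdot)$ is $\tilde L$-Lipschitz. Comparing both gradients with $\nabla_\ell f_i(v,x_{-\ell})$ then gives the inequality with $\beta=\max\{\tau,\tilde L+L\}$.

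Agent $i$ starts from $x_i^0\in\KK$, $\phi_{i,\ell}^0=1$ and $y_i^0=u_i^0=\nabla f_i(x_i^0)$. For $\ell=\ell_i^t$ and a step-size $\gamma_i^t\in[0,1]$, it computes
\begin{equation}\label{eq:sub}
\begin{aligned}
\tilde x_i^t&=\arg\min_{v\in\KK_\ell}\ \tf_{i,\ell}(v;x_i^t)+\big(Ny_{i,\ell}^t-\nabla_\ell f_i(x_i^t)\big)^\top v+g_\ell(v),\\
\Delta_i^t&=\tilde x_i^t-x_{i,\ell}^t,\qquad s_{i,\ell}^t=\gamma_i^t\Delta_i^t,
\end{aligned}
\end{equation}
and broadcasts $\phi_{i,\ell}^t$, $x_{i,\ell}^t+s_{i,\ell}^t$ and $y_{i,\ell}^t$. For the other blocks, $s_{i,\ell}^t=0$. Column $j$ of the matrix $A_\ell^t=[a_{ij\ell}^t]$ is that of $\tA$ if $\ell_j^t=\ell$, and that of the identity otherwise. For all $i$ and $\ell$,
\begin{equation}\label{eq:upd}
\begin{aligned}
\phi_{i,\ell}^{t+1}&=\textstyle\sum_ja_{ij\ell}^t\phi_{j,\ell}^t,\\
\phi_{i,\ell}^{t+1}x_{i,\ell}^{t+1}&=\textstyle\sum_ja_{ij\ell}^t\phi_{j,\ell}^t(x_{j,\ell}^t+s_{j,\ell}^t),\\
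\phi_{i,\ell}^{t+1}y_{i,\ell}^{t+1}&=\textstyle\sum_ja_{ij\ell}^t\phi_{j,\ell}^ty_{j,\ell}^t+u_{i,\ell}^{t+1}-u_{i,\ell}^t.
\end{aligned}
\end{equation}
In \cite{source}, $u_i^t=\nabla f_i(x_i^t)$, which we call \emph{full tracking}, and $\gamma_i^t=\gamma^t$ is a common diminishing sequence. The weights are positive, $\sum_i\phi_{i,\ell}^t=N$, and the iterates stay in $\KK$. Their weighted average $z^t$ has blocks $z_\ell^t=\frac1N\sum_i\phi_{i,\ell}^tx_{i,\ell}^t$.

Let $h_\ell$ equal $g_\ell$ on $\KK_\ell$ and $+\infty$ elsewhere. We measure stationarity by
\[
J(x)=\|R(x)\|,\qquad R_\ell(x)=\tau\big(x_\ell-\prox_{h_\ell/\tau}(x_\ell-\nabla_\ell F(x)/\tau)\big).
\]
The map $R$ is $(2\tau+L)$-Lipschitz on $\KK$ and vanishes exactly at the stationary solutions of \eqref{P}.

\section{Self-Clocked \BS}\label{sec:alg}

We first study the averaging protocol. Its properties suggest the step-size rule, which we then state and analyze.

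\subsection{Block-wise Consensus under Arbitrary Selection}

Fix a block $\ell$ and drop its index. Agent $j$ \emph{sends} at time $t$ if $\ell_j^t=\ell$. An interval of iterations is \emph{complete} if every agent sends in it. For $I=[p,q)$ put
\[
A^{q:p}=A^{q-1}\cdots A^p,\qquad m_j(I)=\sum_{t\in I:\ j\text{ sends}}\phi_j^t,\qquad c(I)=\frac1N\sum_jm_j(I).
\]
We call $c(I)$ the \emph{clock} of $I$. It is additive, and one iteration contributes at most $1$.

\begin{lemma}\label{lem:clock}
For all $i$ and $I$, $\ |m_i(I)/(N\pi_i)-c(I)|\le H$. If $c(I)>H$, then $I$ is complete. If $I$ is complete, then $c(I)\ge1$ and some agent sends in $I$ while its weight is at least $1$.
\end{lemma}

\begin{proof}
Summing the weight updates gives $\phi^p-\phi^q=(\mathrm{Id}-\tA)m(I)$. Let $\eta_j=H_{ji}$. The mean return time to $i$ is $1/\pi_i$, so
\begin{equation}\label{eq:hit}
(\mathrm{Id}-\tA^\top)\eta=\mathbf 1-\mathbf e_i/\pi_i.
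\end{equation}
Hence $\eta^\top(\phi^p-\phi^q)=Nc(I)-m_i(I)/\pi_i$. Both $\eta^\top\phi^p$ and $\eta^\top\phi^q$ lie in $[0,NH]$, which proves the first two claims. For the last, the weight of $j$ at its first broadcast in $I$ is at least $\phi_j^p$, and $\sum_j\phi_j^p=N$.
\end{proof}

An agent that sends many times in a row loses almost all its weight. The positive entries of $A^{q:p}$ therefore have no lower bound that is uniform over rules. The next lemma replaces such a bound.

\begin{lemma}\label{lem:row}
For any sequence of selections:

(i) at the first time $t\ge p$ with $A_{ij}^{t:p}>0$, we have $A_{ij}^{t:p}\ge\theta^{N-1}$;

(ii) if $\GG$ is bidirectional, every positive entry of $A^{q:p}$ is at least $\theta^{2N}$ times the largest entry of its row.
\end{lemma}

\begin{proof}
(i) Fix $j$, and let $t(i)$ be the first time in question. Positive entries stay positive, because all diagonals are positive. If $i\ne j$, some in-neighbor $k$ of $i$ with $t(k)<t(i)$ sends at time $t(i)-1$. It does not send during $[t(k),t(i)-1)$, by minimality of $t(i)$. Thus $A_{ij}^{t(i):p}\ge\theta A_{kj}^{t(k):p}$. Repeating this step visits distinct agents and ends at $j$, so it is used at most $N-1$ times.

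(ii) Fix a row $i$, and put $\xi^t(j)=A_{ij}^{q:t}$ and $\mu=\max_j\xi^p(j)>0$. Then $\xi^t(j)=\sum_k\ta_{kj}\xi^{t+1}(k)$ if $j$ sends at $t$, and $\xi^t(j)=\xi^{t+1}(j)$ otherwise. Starting from a maximizer $v_p$, we can therefore choose a walk $v_p,\dots,v_q$ in $\GG$ with $\xi^t(v_t)\ge\mu$ for all $t$. Necessarily $v_q=i$.

List the distinct agents among $v_t,\dots,v_q$ in order of first appearance. Let $n_t(j)\in\{0,\dots,N-1\}$ be the position of $j$ in this list. We show by backward induction on $t$ that
\begin{equation}\label{eq:rank}
\xi^t(j)\ge\theta^{n_t(j)}\mu\qquad\text{for all }j\in\{v_t,\dots,v_q\}.
\end{equation}
This holds for $j=v_t$, which settles $t=q$. Let $j\ne v_t$, so that $n_t(j)\ge\max\{1,n_{t+1}(j)\}$. There are three cases.
\begin{itemize}
\item If $j$ does not send at $t$, then $\xi^t(j)=\xi^{t+1}(j)\ge\theta^{n_{t+1}(j)}\mu$.
\item If $j$ sends and $j=v_{t+1}$, the self-loop gives $\xi^t(j)\ge\theta\mu$.
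\item If $j$ sends and $j\ne v_{t+1}$, let $k$ immediately precede the first appearance of $j$ in $v_{t+1},\dots,v_q$. Then $n_{t+1}(k)<n_{t+1}(j)$. Since $(k,j)$ is an edge, so is $(j,k)$. Hence $\xi^t(j)\ge\theta\xi^{t+1}(k)\ge\theta^{n_{t+1}(j)}\mu$.
\end{itemize}
This proves \eqref{eq:rank}. Agent $i$ is in every list, so $A_{ii}^{q:t}\ge\theta^{N-1}\mu$ for all $t\in[p,q]$. If $A_{ij}^{q:p}>0$, take $t$ from (i) to get $A_{ij}^{q:p}\ge A_{ii}^{q:t}A_{ij}^{t:p}\ge\theta^{2N}\mu$.
\end{proof}

Column $j$ of $A^{q:p}$ is the law at time $q$ of a \emph{particle} placed at $j$ at time $p$. Whenever its host sends, the particle makes a \emph{move}, that is, one step of the Markov chain, possibly along a self-loop. The \emph{overlap} of two probability vectors is the sum of their entrywise minima.

\begin{lemma}\label{lem:meet}
Let $\tA$ be reversible and $H'=3H/\theta_0$. If $c([p,q))\ge5H'$, any two columns of $A^{q:p}$ have overlap at least $1/2$.
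\end{lemma}

\begin{proof}
Put $G(j,i)=\sum_k\pi_kH_{ki}-H_{ji}$. The function $G(\cdot,i)$ has $\pi$-mean zero, so \eqref{eq:hit} gives
\[
G(j,i)=\langle G(\cdot,i),(\mathrm{Id}-\tA^\top)G(\cdot,j)\rangle_\pi .
\]
By reversibility, $G$ is symmetric. Changing one argument changes $G$ by at most $H$, so its range has length at most $2H$.

Run two independent particles from any time $t$ until time $q$. Within an iteration, carry out the move of the first particle before that of the second. Once they end an iteration at the same agent, \emph{merge} them. While their positions differ, each move raises $G$ of the pair by exactly $1$ in expectation. By optional stopping, the expected number of moves until the positions coincide, or time runs out, is at most $2H$. After a coincidence, at most one move remains in that iteration, so they merge with probability at least $\theta_0$. Otherwise the argument restarts. The expected number of moves made before merging is thus at most $(2H+1)/\theta_0\le H'$.

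Let $c_j(t)$ be the expected number of moves in $[t,q)$ of a particle started at $j$. The coupling shows that $|c_j(t)-c_k(t)|\le H'$. Also $c([t,q))=\sum_j\phi_j^tc_j(t)/N$. Writing $c=c([p,q))$, we get $c_j(p)\ge c-H'$, and $c_j(t)\le c+H'$ for all $t\ge p$.

Now start the pair at time $p$, and let $P$ be the probability that it merges. Splitting the moves of the first particle at the merging time gives
\[
c-H'\le H'+P\,(c+H').
\]
Hence $P\ge1/2$, and the overlap is at least $P$.
\end{proof}

From now on we work in one of two cases:
\begin{center}
(a) $\GG$ is bidirectional;\qquad (b) the rule is essentially cyclic with window $T$.
\end{center}
Call $[p,q)$ \emph{$\delta$-flat} if $\min_jA_{ij}^{q:p}\ge\delta\max_jA_{ij}^{q:p}$ for every $i$.

\begin{proposition}\label{prop:mix}
There is $\kappa_0$ such that every interval with clock at least $\kappa_0$ is $\frac12$-flat. It depends only on $\tA$ in case (a), and only on $\tA$ and $T$ in case (b). If $\tA$ is reversible, one can take
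\begin{equation}\label{eq:k0}
\kappa_0=N(H+1)+\big(15H/\theta_0+1\big)\big\lceil2N\log_2(1/\theta)\big\rceil .
\end{equation}
\end{proposition}

\begin{proof}
In case (a), an interval with clock at least $N(H+1)$ contains $N$ disjoint complete intervals, by Lemma~\ref{lem:clock}. Its product is then positive, so it is $\delta$-flat with $\delta=\theta^{2N}$, by Lemma~\ref{lem:row}. In case (b), an interval with clock at least $NT$ has at least $NT$ iterations. The product of its last $NT$ matrices has entries at least $\delta=\theta^{NT}$, and hence so does the whole product. In both cases, the columns of a $\delta$-flat product have overlap at least $\delta$.

Multiply a row vector on the right by a column stochastic matrix whose columns overlap by at least $\delta'$. Its minimum does not decrease, and its spread (maximum minus minimum) is multiplied by at most $1-\delta'$. Cut a long interval into $n$ pieces with overlap at least $\delta'$, followed by a $\delta$-flat piece. If $(1-\delta')^n\le\delta$, the spread of each row of the whole product is at most its minimum, as required.

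One can always take $\delta'=\delta$. For reversible weights, Lemma~\ref{lem:meet} gives $\delta'=1/2$ with pieces of clock at most $5H'+1$, and \eqref{eq:k0} follows.
\end{proof}

For vectors $x_1,\dots,x_N$, put $\osc x=\max_{i,j}\|x_i-x_j\|$, and let $\osc_S x$ be the same maximum over $i,j\in S$. With $s=0$, the $x$-update reads $x^{t+1}=W^tx^t$, where $W_{ij}^t=a_{ij}^t\phi_j^t/\phi_i^{t+1}$ is row stochastic.

\begin{theorem}\label{thm:cons}
Let $x^{t+1}=W^tx^t$ for $t\ge p$.

(i) If $c([p,q))\ge\kappa_0$, then $\osc x^q\le\frac12\osc x^p$. Moreover, $\sum_i\|(A^{q:p}E)_i\|\le\frac12\sum_i\|E_i\|$ whenever $\sum_iE_i=0$.

(ii) In case (a), $\sum_{t\ge p}\|x_i^{t+1}-x_i^t\|\le V\osc x^p$ for every $i$, where $V=(2N\theta^{-2N})^N$.
\end{theorem}

By (i) and Lemma~\ref{lem:clock}, disagreement halves every $\lceil\kappa_0\rceil$ rounds. Part (ii) bounds how far an estimate can travel within an arbitrarily long round.

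\begin{proof}
(i) The entries of $W^{q-1}\cdots W^p$ are
\begin{equation}\label{eq:W}
A_{ij}^{q:p}\phi_j^p\Big/\sum\nolimits_kA_{ik}^{q:p}\phi_k^p .
\end{equation}
They are at least $\phi_j^p/(2N)$, and these lower bounds sum to $1/2$. This gives the first claim. Let $b_i=\min_jA_{ij}^{q:p}$. The matrix $A^{q:p}-b\mathbf 1^\top$ is nonnegative, has column sums at most $1/2$, and acts on $E$ as $A^{q:p}$ does. This gives the second.

(ii) First suppose that $i$ does not send during $[p',q')$. Each $A_{ij}^{t:p'}$ is then nondecreasing in $t$, and lies in $\{0\}\cup[\theta^N,1]$ by Lemma~\ref{lem:row}(i). Since $\phi_i^t=\sum_jA_{ij}^{t:p'}\phi_j^{p'}$,
\begin{equation}\label{eq:inflow}
\sum_{t=p'}^{q'-1}(1-W_{ii}^t)=\sum_t\frac{\phi_i^{t+1}-\phi_i^t}{\phi_i^{t+1}}\le\theta^{-N}\sum_{t,j}\big(A_{ij}^{t+1:p'}-A_{ij}^{t:p'}\big)\le N\theta^{-N}.
\end{equation}

Call a connected set $S$ of agents \emph{shielded} on an interval if no neighbor of $S$ outside $S$ sends there. Then $\osc_S x^t$ is nonincreasing on that interval. Put $V_1=N\theta^{-N}$ and $V_n=N\theta^{-2N}(V_{n-1}+1)$. We claim that if $S$ is shielded and $|S|\le n$, the path length of each $x_i$, $i\in S$, is at most $V_n$ times the initial value of $\osc_Sx$. For $n=1$, $x_i$ is constant.

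For $n>1$, cut the interval into consecutive shortest pieces in which all members of $S$ send, and possibly a remainder. Over $N$ such pieces, the rows of the product indexed by $S$ are positive on $S$ and zero elsewhere. By Lemma~\ref{lem:row}(ii) and \eqref{eq:W}, $\osc_Sx$ is multiplied by at most $1-\theta^{2N}$. Its values at the starts of all pieces, including the remainder, therefore sum to at most $N\theta^{-2N}$ times its initial value.

Consider a piece without its last iteration, or the remainder. The members of $S$ that send there form a proper subset $S'$. If $i\notin S'$, \eqref{eq:inflow} bounds the path length of $x_i$ by $V_1\osc_Sx$. If $i\in S'$, its connected component in $S'$ is shielded, and induction gives the bound $V_{n-1}\osc_Sx$. The last iteration adds at most $\osc_Sx$. Summing proves the claim. Finally, the set of all agents is always shielded, and $V_N\le V$.
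\end{proof}

\subsection{Algorithm Design}\label{sec:design}

Two things can go wrong under a general fair rule. An agent with a small weight may have a poor gradient estimate, since \eqref{eq:upd} divides by that weight. Also, one block may move many times while information on another is not being exchanged. The following rule, with parameters $\gamma,\omega>0$, guards against both.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Self-clocked step-size rule (agent $i$).}
Keep a counter, initially $0$, and one unused permit for each block. On selecting block $\ell$ at time $t$:
\begin{enumerate}
\item If $\phi_{i,\ell}^t\ge1$ and the permit for $\ell$ is unused, use it and set $\gamma_i^t=\gamma$; we call this a \emph{step}. Otherwise set $\gamma_i^t=0$. Broadcast in either case.
\item Add $\phi_{i,\ell}^t$ to the counter for $\ell$.
\item If all counters are at least $\omega$, \emph{reset}: set them to $0$ and renew all permits.
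\end{enumerate}
\end{minipage}}
\end{center}

The rule needs no extra communication and no information on the selections of other agents. Problem \eqref{eq:sub} has to be solved only at steps.

Besides full tracking, we consider \emph{lazy tracking}. Here $u_i^{t+1}=\nabla f_i(x_i^{t+1})$ if agent $i$ resets at time $t$, and $u_i^{t+1}=u_i^t$ otherwise. Resets are at least $B$ iterations apart, so the tracker evaluates at most one full gradient every $B$ iterations. Tracking a stale signal was proposed in \cite{journal}, with different refresh times.

\subsection{Convergence of Self-Clocked \BS}

Define
\[
\kappa=\Big\lceil\max\Big\{\kappa_0,\,2H,\,\frac{2\omega}{N\pi_{\min}}\Big\}\Big\rceil,\quad
\nu=2+\frac{2N\pi_{\max}\kappa}{\omega},\quad
\Lambda=\begin{cases}\nu,&\text{lazy tracking},\\ \sqrt B\,(1+V),&\text{full tracking, case (a)},\\ 2\sqrt B\,\kappa T,&\text{full tracking, case (b)}.\end{cases}
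\]
If both cases apply, either choice of $\kappa_0$, and of $\Lambda$ for full tracking, may be used. Iteration $t$ is \emph{$\varepsilon$-accurate} if $J(x_i^t)\le\varepsilon$ and $L\|x_i^t-z^t\|\le\varepsilon$ for all $i$. For a common starting point $x^0$, put
\[
\Gamma=U(x^0)-U^\star+\frac1L\Big(\sum_i\big\|\nabla f_i(x^0)-\tfrac1N\nabla F(x^0)\big\|\Big)^2 .
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Let Assumptions \ref{as:prob}--\ref{as:sur} hold, in case (a) or (b). Run \eqref{eq:sub}--\eqref{eq:upd} with full or lazy tracking and the self-clocked rule, where $\omega>0$ is arbitrary and
\[
0<\gamma\le\bar\gamma\triangleq\frac{c_0\min\{1,\tau/L\}}{N^2\nu\Lambda}.
\]
Then:

\noindent(i) \texttt{convergence}: $\{z^t\}$ is bounded, and all its limit points are stationary for \eqref{P};

\noindent(ii) \texttt{consensus}: $\|x_i^t-z^t\|\to0$ for every $i$;

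\noindent(iii) \texttt{complexity}: from a common starting point, the number of rounds containing an iteration that is not $\varepsilon$-accurate is at most
\[
C_0\Big(\frac\beta\tau\Big)^2\frac{\kappa N\tau\,\Gamma}{\gamma\,\varepsilon^2}.
\]
\end{theorem}

Statements (i) and (ii) are the conclusions of \cite{source}, and case (b) is its setting. In case (a), neither $\bar\gamma$ nor the bound in (iii) depends on the selection rule. With lazy tracking, they do not depend on $B$ either.

The same analysis gives a rate for the algorithm exactly as stated in \cite{source}. For reversible weights, \eqref{eq:k0} makes its constant polynomial in $N$, $H$, $1/\theta$, $B$ and $T$.

\begin{proposition}\label{prop:orig}
Let Assumptions \ref{as:prob}--\ref{as:sur} hold in case (b), with $\tau\le L$ and each $\KK_\ell$ of diameter at most $D$. Use a common starting point, full tracking, and nonincreasing, square-summable step-sizes $\gamma_i^t=\gamma^t\in(0,1]$. Take $\kappa=\lceil\max\{\kappa_0,2H\}\rceil$, $\Lambda=2\sqrt B\kappa T$ and $\Gamma'=\Gamma+\Lambda L(N\kappa TD)^2\sum_t(\gamma^t)^2$. Then, for $n\ge\kappa T$,
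\[
\min_{t\le n}J(z^t)^2\le C_0\Big(\frac\beta\tau\Big)^2\frac{N^2\kappa T\Lambda L\,\Gamma'}{\sum_{t=\kappa T}^n\gamma^t}.
\]
\end{proposition}

We now prove both results. The symbol $\lesssim$ hides absolute constants only.

\smallskip\noindent\emph{Epochs:} Let $t_0=0$, and let $t_{k+1}$ be the first time at which $[t_k,t_{k+1})$ has clock at least $\kappa$ for every block. We call this interval epoch $k$, and write $\bar z_k=z^{t_k}$. Some block has clock less than $\kappa$ before the last iteration of the epoch. Each round adds at least $1$ to every clock. Hence epochs are finite and meet at most $\kappa+1$ rounds. In case (b) they last at most $\kappa T$ iterations.

\begin{lemma}\label{lem:steps}
Under the self-clocked rule, each agent resets at least once and at most $\nu-1$ times per epoch. It therefore takes at most $\nu$ steps on each block per epoch. Every block receives a step in any two consecutive epochs.
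\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clock}, during an epoch agent $i$ adds at least $N\pi_i(\kappa-H)\ge\omega$ to each counter, so it resets. For some block it adds at most $N\pi_i(\kappa+1+H)\le2N\pi_{\max}\kappa$ in total. Each reset after the first requires a further $\omega$, which gives the upper bound.

Since $\kappa>H$, in epoch $k+1$ some agent selects block $\ell$ with weight at least $1$. Either it steps, or it has used that permit since its last reset. That reset took place in epoch $k$ or later.
\end{proof}

\noindent\emph{Error estimates:} Put $\bar u^t=\sum_iu_i^t$ and $E_{i,\ell}^t=\phi_{i,\ell}^t(y_{i,\ell}^t-\bar u_\ell^t/N)$. With $t$ ranging over epoch $k$, define
\begin{align*}
\sigma_{k,\ell}&=\sum_{t,i}\|s_{i,\ell}^t\|,&X_{k,\ell}&=\osc x_{\cdot,\ell}^{t_k},&r_{k,\ell}&=X_{k,\ell}+\sigma_{k,\ell},\\
w_{k,\ell}&=\sum_{t,i}\|u_{i,\ell}^{t+1}-u_{i,\ell}^t\|,&Y_{k,\ell}&=\sum_i\|E_{i,\ell}^{t_k}\|,&e_{k,\ell}&=Y_{k,\ell}+3w_{k,\ell}+\|\bar u_\ell^{t_k}-\nabla_\ell F(\bar z_k)\|.
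\end{align*}
Dropping $\ell$ means taking the Euclidean norm over blocks; for instance, $\sigma_k^2=\sum_\ell\sigma_{k,\ell}^2$. The next two lemmas hold under the self-clocked rule. With full tracking they hold for all step-sizes in $[0,1]$.

\begin{lemma}\label{lem:err}
For $t_k\le t\le t_{k+1}$ and all $i,\ell$,
\begin{equation}\label{eq:point}
\|x_{i,\ell}^t-\bar z_{k,\ell}\|\le r_{k,\ell},\qquad\|z^t-\bar z_k\|\le\sigma_k,\qquad\frac{\phi_{i,\ell}^t}N\|Ny_{i,\ell}^t-\nabla_\ell F(\bar z_k)\|\le e_{k,\ell}.
\end{equation}
Moreover, for every $n$,
\begin{equation}\label{eq:sums}
\sum_{k\le n}r_k^2\lesssim X_0^2+\sum_{k\le n}\sigma_k^2,\qquad\sum_{k\le n}e_k^2\lesssim Y_0^2+\Lambda^2L^2\sum_{k\le n}r_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
For each block, $x^{t+1}=W^t(x^t+s^t)$. Averaging does not increase the largest distance to $\bar z_{k,\ell}$, which is at most $X_{k,\ell}$ at time $t_k$. This gives the first bound in \eqref{eq:point}. The second follows from
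\begin{equation}\label{eq:z}
z_\ell^{t+1}-z_\ell^t=\frac1N\sum_i\phi_{i,\ell}^ts_{i,\ell}^t .
\end{equation}
By superposition and Theorem~\ref{thm:cons}(i), $X_{k+1}\le X_k/2+\sigma_k$. This gives the first bound in \eqref{eq:sums}.

By \eqref{eq:upd}, $\sum_iE_{i,\ell}^t=0$ and
\[
E_{i,\ell}^{t+1}=\sum_ja_{ij\ell}^tE_{j,\ell}^t+\Big[u_{i,\ell}^{t+1}-u_{i,\ell}^t-\frac{\phi_{i,\ell}^{t+1}}N(\bar u_\ell^{t+1}-\bar u_\ell^t)\Big].
\]
Over the epoch and all agents, the norms of the brackets sum to at most $2w_{k,\ell}$. Hence $\sum_i\|E_{i,\ell}^t\|\le Y_{k,\ell}+2w_{k,\ell}$. Together with $\|\bar u_\ell^t-\bar u_\ell^{t_k}\|\le w_{k,\ell}$, this gives the third bound in \eqref{eq:point}. Theorem~\ref{thm:cons}(i) also gives $Y_{k+1}\le Y_k/2+2w_k$. The second bound in \eqref{eq:sums} thus follows once we show
\begin{equation}\label{eq:w}
\|\bar u^{t_k}-\nabla F(\bar z_k)\|\le L\hat r_k,\qquad w_k\le2\Lambda L\hat r_k,
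\end{equation}
where $\hat r_k=r_k+2r_{k-1}$ and $r_{-1}=0$.

For $t_k\le t\le t_{k+1}$, the vector $u_i^t$ is the gradient of $f_i$ at an iterate with time index in $[t_{k-1},t_{k+1}]$, where $t_{-1}=0$. For lazy tracking this uses Lemma~\ref{lem:steps}. Such an iterate is within $\hat r_k$ of $\bar z_k$, which gives the first half of \eqref{eq:w}.

By Minkowski's inequality, $w_k\le\sum_{t,i}\|u_i^{t+1}-u_i^t\|$. With lazy tracking, $u_i$ changes at most $\nu$ times, each time by at most $2L_i\hat r_k$, as required. With full tracking, the sum is at most $\sum_iL_i\sum_\ell\lambda_{i,\ell}$, where $\lambda_{i,\ell}$ is the path length of $x_{i,\ell}$ over the epoch. In case (a), apply Theorem~\ref{thm:cons}(ii) to the state at time $t_k$ and to each perturbation $s^t$ separately; this gives $\lambda_{i,\ell}\le(1+V)r_{k,\ell}$. In case (b), \eqref{eq:point} gives $\lambda_{i,\ell}\le2\kappa Tr_{k,\ell}$. Since $\sum_\ell r_{k,\ell}\le\sqrt Br_k$, \eqref{eq:w} follows.
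\end{proof}

\noindent\emph{Descent:} Let
\[
\Psi_k=F(\bar z_k)+\frac1N\sum_{i,\ell}\phi_{i,\ell}^{t_k}g_\ell(x_{i,\ell}^{t_k}),\qquad Q_k=\sum_{t,i}\phi_{i,\ell_i^t}^t\gamma_i^t\|\Delta_i^t\|^2,
\]
where the last sum is over the selections in epoch $k$. By convexity, $\Psi_k\ge U(\bar z_k)$. Put $\Gamma_0=\Psi_0-U^\star+\Lambda LX_0^2+Y_0^2/L$. From a common starting point, $X_0=0$ and $\Gamma_0\le\Gamma$.

\begin{lemma}\label{lem:desc}
There is an absolute constant $C_1\ge1$ such that, for every $n$,
\begin{equation}\label{eq:desc}
\Psi_{n+1}-U^\star+\frac\tau N\sum_{k\le n}Q_k\le C_1\Big(\Gamma_0+\Lambda L\sum_{k\le n}\sigma_k^2\Big).
\end{equation}
If agent $i$ selects $\ell$ at a time $t$ in epoch $k$ with $\phi_{i,\ell}^t\ge1$, then
\begin{equation}\label{eq:res}
\|R_\ell(\bar z_k)\|\le3\beta\|\Delta_i^t\|+2\tau r_{k,\ell}+Ne_{k,\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Consider one selection and omit the indices $i$ and $t$. Put $\rho=\nabla\tf_\ell(\tilde x;x)-\nabla_\ell f(x)$. Assumption~\ref{as:sur} gives $\|\rho\|\le\beta\|\Delta\|$ and $\rho^\top\Delta\ge\tau\|\Delta\|^2$. Optimality in \eqref{eq:sub} means that $-(Ny_\ell+\rho)\in\partial h_\ell(\tilde x)$. By convexity,
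\[
g_\ell(x_\ell+s_\ell)-g_\ell(x_\ell)\le-Ny_\ell^\top s_\ell-\tau\gamma_i^t\|\Delta\|^2 .
\]
By Jensen's inequality and column stochasticity, the averaging in \eqref{eq:upd} does not increase the weighted sum of the values of $g_\ell$. Multiply the last display by $\phi_{i,\ell}^t/N$ and sum over the epoch. Add the descent lemma for $F$ between $\bar z_k$ and $\bar z_{k+1}$. Using \eqref{eq:z} and \eqref{eq:point}, we obtain
\[
\Psi_{k+1}-\Psi_k\le-\frac\tau NQ_k+e_k\sigma_k+\frac L2\sigma_k^2 .
\]
Now \eqref{eq:desc} follows from $2e_k\sigma_k\le e_k^2/(\Lambda L)+\Lambda L\sigma_k^2$, $\Lambda\ge1$ and \eqref{eq:sums}.

The optimality condition also reads $\tilde x=\prox_{h_\ell/\tau}(\tilde x-(Ny_\ell+\rho)/\tau)$. The proximal map is nonexpansive, so
\[
\|R_\ell(\bar z_k)\|\le2\tau\|\tilde x-\bar z_{k,\ell}\|+\|\rho\|+\|Ny_\ell-\nabla_\ell F(\bar z_k)\|.
\]
With \eqref{eq:point}, this gives \eqref{eq:res}.
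\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $\sigma_{k,\ell}$ has at most $N\nu$ nonzero terms, and steps are taken only with weight at least $1$. Hence $\sigma_k^2\le N\nu\gamma Q_k$. With $c_0=1/(2C_1)$, the last term of \eqref{eq:desc} is at most $\frac\tau{2N}\sum_{k\le n}Q_k$ and can be absorbed. Thus $\Psi_k$ is bounded above, and
\begin{equation}\label{eq:Q}
\sum_kQ_k\lesssim\frac{N\Gamma_0}\tau,\qquad\sum_k\sigma_k^2\lesssim\frac{N^2\nu\gamma\,\Gamma_0}\tau\le\frac{\Gamma_0}{\Lambda\max\{\tau,L\}}.
\end{equation}
By \eqref{eq:sums}, $r_k$ and $e_k$ are square summable. Coercivity bounds $\{\bar z_k\}$, and \eqref{eq:point} then bounds $\{z^t\}$.

Put $D_k=\beta^2Q_k/\gamma+\tau^2r_k^2+N^2e_k^2$. By \eqref{eq:res}, the sum of $\|R_\ell(\bar z_k)\|^2$ over the blocks that receive a step in epoch $k$ is $\lesssim D_k$. Every other block receives a step in epoch $k+1$. Since $R$ is $(2\tau+L)$-Lipschitz and $\|\bar z_{k+1}-\bar z_k\|\le\sigma_k\le r_k$, \eqref{eq:point} gives
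\[
M_k\triangleq\max_{t_k\le t<t_{k+1}}\max_i\big\{J(x_i^t)^2+L^2\|x_i^t-z^t\|^2\big\}\lesssim D_k+D_{k+1}+(\tau+L)^2r_k^2 .
\]
The right side is summable, so $M_k\to0$. This proves (ii) and $J(z^t)\to0$. Continuity of $J$ gives (i).

From a common starting point, \eqref{eq:sums} and \eqref{eq:Q} give
\[
(\tau+L)^2\sum_kr_k^2\lesssim(\tau+L)\Gamma,\qquad\sum_ke_k^2\lesssim\Lambda L\Gamma .
\]
Both $\tau$ and $N^2\Lambda L$ are at most $\tau/\gamma$. Therefore $\sum_kM_k\lesssim(\beta/\tau)^2N\tau\Gamma/\gamma$. An epoch containing an iteration that is not $\varepsilon$-accurate has $M_k>\varepsilon^2$, and it meets at most $2\kappa$ rounds. This proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orig}]
Here $\sigma_k\le N\kappa TD\gamma^{t_k}$. Hence \eqref{eq:sums} and \eqref{eq:desc} give
\[
\sum_kQ_k\lesssim N\Gamma'/\tau,\qquad\sum_kr_k^2\lesssim\Gamma'/(\Lambda L),\qquad\sum_ke_k^2\lesssim\Lambda L\Gamma'.
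\]
By Lemma~\ref{lem:clock}, \eqref{eq:res} applies to every block in every epoch. Thus
\[
\sum_k\gamma^{t_{k+1}}J(\bar z_k)^2\lesssim\sum_k\big(\beta^2Q_k+\tau^2r_k^2+N^2e_k^2\big)\lesssim(\beta/\tau)^2N^2\Lambda L\Gamma'.
\]
Each $t\in[\kappa T,n]$ lies in an epoch $k+1$ with $k\ge0$, and then $\gamma^t\min_{t'\le n}J(z^{t'})^2\le\gamma^{t_{k+1}}J(\bar z_k)^2$. Sum over $t$, using that an epoch has at most $\kappa T$ iterations.
\end{proof}

\section{Application to Undirected Networks and Directed Rings}\label{sec:app}

Consider a connected undirected network with degrees $d_i$, not counting self-loops. The \emph{lazy Metropolis} weights are $\ta_{ij}=1/(2\max\{d_i,d_j\})$ for neighbors $i\ne j$, with the remaining weight on the diagonal.

\begin{corollary}\label{cor:poly}
Use lazy Metropolis weights, $\tau\le L$, $\omega=N^3\ln N$ and $\gamma=\bar\gamma$, with $\kappa_0$ from \eqref{eq:k0}. The bound of Theorem~\ref{thm:main}(iii) is $(\beta/\tau)^2L\Gamma\varepsilon^{-2}$ times

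(i) $O(N^6\log N)$, for lazy tracking and any fair rule;

(ii) $O(N^9\log^2N\,\sqrt B\,T)$, for full tracking and any essentially cyclic rule.
\end{corollary}

\begin{proof}
The weights are symmetric, so they are reversible with $\pi_i=1/N$. We may take $\theta=1/(2N)$, and $\theta_0\ge1/2$. The commute time of two states equals their effective resistance for the conductances $\pi_j\ta_{ij}$ \cite[Ch.~10]{lp}. That resistance is at most the sum of $2N\max\{d_i,d_j\}$ along a shortest path. The degrees along such a path sum to at most $3N$, which gives the standard bound $H\le12N^2$. Hence $\kappa=O(N^3\log N)$ and $\nu=O(1)$. Finally, $\kappa N\tau/\bar\gamma=\kappa N^3\nu\Lambda L/c_0$.
\end{proof}

The usual push-sum weights $\ta_{ij}=1/(d_j+1)$ are also reversible, with $\pi_j\propto d_j+1$. The same argument gives $H\le N^3$, and again a polynomial bound. As an example, take $\ell_1$-regularized least squares on $\mathbb R^{dB}$, with blocks sampled independently and uniformly. Its gradients are unbounded and its rule is not essentially cyclic, but Theorem~\ref{thm:main} applies almost surely.

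We finally show why the step-sizes had to change and why the direction of the links matters. The \emph{directed ring} has $\ta_{jj}=\ta_{j+1,j}=1/2$, with indices modulo $N$. These weights are doubly stochastic, and $H=2(N-1)$.

\begin{proposition}\label{prop:neg}
Let $B=2$, $\KK=[0,1]^2$ and $g_\ell=0$.

(i) For every common sequence $\gamma^t\to0$, there are linear $f_i$, a starting point and a fair rule for which no limit point of $\{z^t\}$ is stationary.

(ii) On the directed ring with $N=4$ and $f_i=0$, there are starting points and a fair rule such that $\osc x^t\ge1/2$ for all $t$, whatever the step-sizes.

(iii) On the directed ring with even $N\ge16$ and $f_i=0$, there are starting points and an essentially cyclic rule with $T=10$ such that $\osc x^t\ge1/2$ for all $t\le8\lfloor2^{N/2}/N\rfloor$, whatever the step-sizes.
\end{proposition}

\begin{proof}
(i) Let $f_i(x)=x_2$, and start all agents at $(1,1)$. Let them select block $2$ at infinitely many even times whose step-sizes sum to at most $1/2$, and block $1$ otherwise. By \eqref{eq:z}, $z_2^t\ge1/2$ for all $t$. Stationary points have $x_2=0$.

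In (ii) and (iii), $y=0$ and $\Delta=0$, so the algorithm only averages. We follow block $1$ with initial values in $\{0,1\}$. Then $x_{i,1}^t$ is the fraction of the weight at $i$ that came from agents with initial value $1$.

(ii) Give the value $1$ to agents $1$ and $2$ only. Phase $n=1,2,\dots$ lasts $n+2$ iterations. During it, agents with the parity of $n$ select block $1$, and the others select block $2$. A particle at a sending agent advances by exactly one position, except with probability $2^{-n-2}$. These probabilities sum to $1/4$. After phase $n$, agent $n+1$ therefore holds weight at least $3/2$ from $\{1,2\}$ and at most $1/2$ from $\{3,4\}$. The reverse holds at agent $n+3$. Their values are at least $3/4$ and at most $1/4$, respectively.

(iii) At odd times, all agents select block $2$. At even times in $[8n,8n+8)$, agents $n$ and $n+N/2$ select block $2$, and all others select block $1$. This rule has $T=10$. Let $S_n=\{n-N/2+1,\dots,n\}$, and give the value $1$ to $S_0$ only.

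For a particle started in $S_0$, let $Z_n$ be its lag behind agent $n$ at time $8n$. Until it escapes, meaning that $Z_n=N/2$, we have $Z_{n+1}=1+(Z_n-\chi_n)_+$ with independent $\chi_n\sim\mathrm{Bin}(4,\frac12)$. Hence
\[
\mathbb E[2^{Z_{n+1}}\mid Z_n]\le2+2(3/4)^42^{Z_n}\le2+2^{Z_n}.
\]
By optional stopping, it escapes by time $8n$ with probability at most $(2^{Z_0}+2n)2^{-N/2}$. Summing over $Z_0=0,\dots,N/2-1$, the escaped weight is at most $1+nN2^{-N/2}$. This is at most $2$ for $n\le2^{N/2}/N$.

By symmetry, $S_n$ and its complement each carry weight $N/2$. Their weighted averages at time $8n$ are thus at least $1-4/N$ and at most $4/N$, and differ by at least $1/2$. Since the oscillation of block $1$ is nonincreasing, the bound holds at all earlier times too.
\end{proof}

\section{Conclusions}

On networks with two-way links, \BS{} with self-clocked step-sizes converges under every fair selection rule, with a step-size and a round complexity that do not depend on the rule. Standard reversible weights make the complexity polynomial in the number of agents. Directed rings show that neither statement holds on all digraphs.

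We do not claim that the powers of $N$ are optimal. For full tracking under a general fair rule, our constant is still exponential in $N^2\log(1/\theta)$; the polynomial bound uses lazy tracking or a finite window. As in \cite{source}, broadcasts are assumed to arrive without delay or loss.

\end{document}
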